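# Tight Equitability Guarantees for Pareto Optimal Allocations of Additive Goods and Chores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to equitable a Pareto optimal (PO) allocation of indivisible items can be when valuations are additive and may take either sign. Call an allocation EQ$[a,b]$ if any inequality between two agents can be eliminated by deleting at most $a$ items from the richer bundle and at most $b$ from the poorer one.

For every pattern of signs, we determine exactly the pairs $(a,b)$ for which an EQ$[a,b]$ and PO allocation is guaranteed. One never needs $b>1$, and the least $a$ is given by a Hall-type condition. In particular, EQ$[1,1]$ is attainable if each item is positive for everyone or nonpositive for everyone. These guarantees hold with fractional Pareto optimality (fPO), and the allocations can be computed in polynomial time with an oracle for mean-payoff games. For non-degenerate valuations and $a,b\ge1$, the same algorithm decides whether a given instance has an EQ$[a,b]$ and fPO allocation.

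Equitability up to one item (EQ1) behaves differently. It is known to be compatible with PO for chores. We show that adding a single good, valued equally by all agents, can destroy existence, and that it makes deciding existence $\Sigma_2^p$-complete.

## 1 Introduction

An allocation is *equitable* if all agents obtain the same utility. Indivisible items can make this impossible, so one asks for *equitability up to one item* (EQ1). Under EQ1, any inequality between two agents can be eliminated by deleting one good from the richer agent or one chore from the poorer agent. Since utilities can be equalized by wasting value, equitability is most meaningful together with Pareto optimality (PO).

For additive valuations, EQ1+PO allocations exist if all values are positive [11], and also if all values are nonpositive [12]. Hosseini and Sethia [15] took up the question for mixtures of goods and chores. They showed that existence can fail and is NP-hard to decide, and they gave algorithms for identical valuations and for values in $\{-1,0,1\}$.

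Their negative examples contain goods that some agents do not like. Pareto optimality keeps such goods away from those agents, however poor they are. One might expect this to be the only obstacle. The following example shows that it is not.

**Example 1.1.** Three agents share one good and three chores. No value is zero, the agents agree on every sign, and they agree on the value of the good and on the total value of the chores. Yet no allocation is both EQ1 and PO, as we prove in Section 5.1.

| | $g$ | $c$ | $d_1$ | $d_2$ |
|---|---|---|---|---|
| Agent 1 | $4$ | $-11$ | $-1$ | $-1$ |
| Agents 2 and 3 | $4$ | $-3$ | $-5$ | $-5$ |

Which equitability guarantee, then, is compatible with efficiency for mixtures? We answer this by counting deletions from the two bundles separately.

### 1.1 Our Contributions

All valuations are additive. An allocation is EQ$[a,b]$ if deleting at most $a$ items from the richer bundle and at most $b$ from the poorer bundle eliminates any inequality. A *common chore* is an item that everyone values negatively. Table 1 summarizes the results.

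**The exact guarantee for every sign pattern.** For a set $S$ of agents, let $E(S)$ consist of the items valued positively by someone in $S$ and by nobody outside $S$. For $a,b\ge1$, a pattern of signs guarantees an EQ$[a,b]$+PO allocation if and only if
$$|E(S)|\le a|S|\qquad\text{for every proper subset $S$ of the agents.}\tag{1}$$
Theorem 4.1 proves this and also covers $a=0$ and $b=0$. It allows zero values and disagreement about signs, and it achieves fractional Pareto optimality (fPO). Both existence theorems for EQ1+PO in [11, 12] are special cases. For goods alone, it identifies the patterns of zeros that preserve the EQ1+PO guarantee.

**Individual instances.** Deciding whether a given instance has an EQ$[1,1]$+fPO allocation is NP-hard. We show that this hardness depends on ties. For non-degenerate instances and $a,b\ge1$, existence is characterized by a min–max inequality, and it can be decided in polynomial time with an oracle for mean-payoff games (Theorem 3.4). The same algorithm attains the guarantee of Theorem 4.1 on every instance, degenerate or not.

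One recent preprint solves mean-payoff games in deterministic quasi-polynomial time [18], and another reports strongly polynomial bounds [22]. The first makes our algorithm quasi-polynomial, and the second makes it polynomial. None of our proofs uses these preprints.

**The limits of EQ1.** Suppose each item is positive for everyone or negative for everyone. Then EQ1+PO is guaranteed exactly when there are two agents, or no goods, or at most two chores (Theorem 5.1). Deciding existence is $\Sigma_2^p$-complete, even with a single good that everyone values equally (Theorem 5.2).

| Instances | Property | Existence | Computation |
|---|---|---|---|
| Any sign pattern | EQ$[a,b]$+fPO | Guaranteed iff (1) holds | Polynomial†, under (1) |
| Non-degenerate | EQ$[a,b]$+fPO | Min–max criterion | Polynomial† |
| Agreed, nonzero signs | EQ$[1,1]$+fPO | Always | Polynomial† |
| Agreed, nonzero signs | EQ1+PO | Can fail with one good | Existence is $\Sigma_2^p$-complete |

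*Table 1: Summary of results, for $a,b\ge1$. The mark † means that an oracle for mean-payoff games is used.*

### 1.2 Related Work

**Equitability with efficiency.** Freeman, Sikdar, Vaish and Xia [11, 12] compute EQ1+PO allocations in pseudo-polynomial time, for positive goods and for chores, and they leave polynomial time open. They build on the market method of Barman, Krishnamurthy and Vaish [5]. Garg and Murhekar [13] study the strengthening to fPO. Our existence proof shares with these works the idea of adjusting agents' weights while preserving efficiency.

**Equitability for mixtures.** If efficiency is not required, EQ1 allocations exist for additive valuations whenever the agents agree on the sign of the grand bundle [14]. Barman et al. [4] study equitability up to any item. Bilò, Loebl and Vinci [7] study EQ$[1,1]$ under the name EQ1$^c_g$, also without efficiency.

**Other fairness notions.** For additive mixtures, proportionality up to one item can be combined with fPO in polynomial time [3]. Our notation follows EF$[1,1]$, the envy-based analogue of EQ$[1,1]$ [20]. Computing an EF$[1,1]$+fPO allocation of a mixture is PPAD-complete [23]. De Keijzer et al. [8] prove that deciding the existence of an envy-free PO allocation is $\Sigma_2^p$-complete. We use their idea of encoding the universal quantifier by Pareto improvements.

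## 2 Preliminaries

**Setting.** There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents, and there are $m$ items. Agent $i$ has an integer value $v_i(o)$ for item $o$, written in binary, and $v_i(X)=\sum_{o\in X}v_i(o)$. Rational values can be scaled by a common factor. An allocation $A=(A_1,\dots,A_n)$ partitions all the items.

Agent $i$ *likes* $o$ if $v_i(o)>0$. An item is a *good* if someone likes it, even if others value it negatively. It is a *common chore* if everyone values it negatively. All other items are *neutral*. Thus $E(S)$ is the set of goods that nobody outside $S$ likes.

The *sign pattern* of an instance is the matrix of signs of its values. A pattern *guarantees* a property if every instance with that pattern has an allocation with the property.

An instance is *strictly objective* if each item is liked by everyone or is a common chore. Following [15], it is *type-normalized* if all agents have the same sum of positive values and the same sum of negative values.

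**Equitability.** For integers $a,b\ge0$, put
$$\ell_i^a(X)=\min_{|D|\le a}v_i(X\setminus D),\qquad h_i^b(X)=\max_{|D|\le b}v_i(X\setminus D).$$
We omit a superscript equal to $1$. An allocation is **EQ$[a,b]$** if
$$\max_i \ell_i^a(A_i)\le\min_i h_i^b(A_i).$$
It is **EQ1** if for all $i,k$ we have $v_i(A_i)\ge\ell_k(A_k)$ or $h_i(A_i)\ge v_k(A_k)$. EQ1 implies EQ$[1,1]$.

The sum of the $b$ largest of some nonnegative numbers $x_j$ equals $\min_{t\ge0}\big(bt+\sum_j\max(x_j-t,0)\big)$. Consequently,
$$h_i^b(X)=\min_t\Big(bt+\sum_{o\in X}\max(v_i(o),-t)\Big),\qquad \ell_i^a(X)=\max_t\Big(-at+\sum_{o\in X}\min(v_i(o),t)\Big),\tag{2}$$
where $t$ ranges over $0$ and the numbers $|v_i(o)|$.

We say that a bundle *improves* if it changes only by gaining liked goods and losing common chores. This includes the case of no change. By (2), an improvement cannot decrease $v_i$, $\ell_i^a$ or $h_i^b$.

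**Efficiency.** An allocation is PO if no allocation makes some agent better off and none worse off. It is fPO if no fractional allocation does so. By linear programming duality, an allocation is fPO if and only if it maximizes $\sum_iw_iv_i(A_i)$ for some positive weights $w_i$; see [19].

A PO allocation gives each good to an agent who likes it, and each neutral item to an agent who values it at zero. We therefore set neutral items aside in our positive results and assume that $m\ge1$ items remain.

In a PO allocation, $h_i^b(A_i)=v_i(A_i)$ if there are no common chores, and $\ell_i^a(A_i)=v_i(A_i)$ if there are no goods. In either case EQ$[1,1]$ coincides with EQ1.

**Mean-payoff games.** Two players, Min and Max, move a token forever along a directed graph with integer arc weights written in binary. Each vertex belongs to one player, who chooses the next arc there [10]. Our oracle reports the vertices from which Min can keep the long-run average weight at most zero.

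## 3 EQ$[a,b]$ and Fractional Pareto Optimality

### 3.1 A Family of Efficient Allocations

We index fPO allocations by integer vectors, so that a unit change in the vector moves at most one item.

Number the items $0,\dots,m-1$. Let $V=\max_{i,o}|v_i(o)|$ and $K=5nV^n$. For each nonzero value, choose an integer $\alpha_{io}$ within $1$ of $K\log_2|v_i(o)|$. These integers can be computed in polynomial time.

For $z\in\mathbb Z^n$, let
$$p_{io}=\Big\lfloor\frac{z_i+o}{m}\Big\rfloor,$$
and call $p_{io}+\alpha_{io}$ the *bid* of agent $i$ for item $o$. The allocation $A(z)$ gives each good to the highest bidder among the agents who like it. It gives each common chore to the lowest bidder. Ties go to the agent of smallest index.

Adding $m$ to every coordinate of $z$ leaves $A(z)$ unchanged. We write $\ell_i^a(z)$ for $\ell_i^a(A_i(z))$, and similarly $h_i^b(z)$.

An instance is *degenerate* if there are $t\ge2$ distinct agents $i_1,\dots,i_t$, indexed cyclically, and distinct items $o_1,\dots,o_t$ such that:

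- each $o_s$ is a common chore or is liked by both $i_s$ and $i_{s+1}$; and
- $\prod_sv_{i_s}(o_s)=\prod_sv_{i_{s+1}}(o_s)$.

Within each sign pattern, generic values are non-degenerate.

**Lemma 3.1.** *Every $A(z)$ is fPO. In a non-degenerate instance, every fPO allocation equals $A(z)$ for some $z$.*

*Proof.* Take an allocation that gives each good to an agent who likes it. For $i\ne k$, draw an arc from $i$ to $k$ labelled $o$ in two cases: $o$ is a good that $i$ holds and $k$ likes, or $o$ is a common chore that $k$ holds. Give the arc the ratio $\rho=v_k(o)/v_i(o)>0$.

The allocation maximizes welfare with weights $w$ exactly when $w_i\ge\rho w_k$ on every arc. After taking logarithms, these are difference constraints. Hence the allocation is fPO exactly when the product $\Pi$ of the ratios is at most $1$ on every simple directed cycle.

Each $\Pi$ is a quotient of two positive integers that are at most $V^n$. Therefore
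$$\Pi\ne1\quad\Longrightarrow\quad K|\log_2\Pi|\ge K\log_2(1+V^{-n})\ge5n.\tag{3}$$

In $A(z)$, the tail of each arc bids at least as much for its label as the head does. Each bid is within $2$ of $z_i/m+K\log_2|v_i(o)|$. Thus $K\log_2\rho\le(z_i-z_k)/m+4$ on each arc. Summing around a simple cycle gives $K\log_2\Pi\le4n$, and (3) gives $\Pi\le1$.

Conversely, take an fPO allocation of a non-degenerate instance. Arcs with the same label all share a tail or all share a head, so the labels on a simple cycle are distinct. Hence $\Pi<1$ on every simple cycle.

On each arc, impose $x_i-x_k\ge\alpha_{ko}-\alpha_{io}+1$. Around a simple cycle, the right-hand sides sum to at most $K\log_2\Pi+3n<0$. The constraints therefore have an integer solution $x$. For $z=mx$ we have $p_{io}=x_i$, so $A(z)$ is the given allocation. ∎

To *lower* agent $i$ means to replace $z$ by $z-e_i$, where $e_i$ is the $i$th unit vector.

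**Lemma 3.2 (One-Step Lemma).** *Lowering $i$ moves at most one item, which is either a good leaving $i$ or a common chore arriving at $i$. The bundles of all other agents improve. For $a,b\ge1$,*
$$\ell_i^a(z)\le h_i^b(z-e_i).$$

*Proof.* Exactly one of the numbers $p_{io}$ decreases, and only that item can move. A lower bid can only lose a good or attract a chore.

The set $X=A_i(z)\cap A_i(z-e_i)$ arises from each of these two bundles by deleting at most one item. Hence $\ell_i^a(z)\le v_i(X)\le h_i^b(z-e_i)$. ∎

### 3.2 A Min–Max Criterion and an Algorithm

EQ$[a,b]$ asks for a threshold that lies below every $h_i^b$ and above every $\ell_i^a$. Each of these two requirements can be tested separately.

**Lemma 3.3.** *Given an integer $\theta$, each of the following conditions can be tested for a solution $z\in\mathbb Z^n$ in polynomial time with a mean-payoff oracle:*

1. *$h_i^b(z)\ge\theta$ for all $i$;*
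2. *$\ell_i^a(z)\le\theta$ for all $i$.*

*Within the same bound, one can find a solution, or the lexicographically smallest solution in a given box, whenever it exists.*

The proof is in Appendix A. The next algorithm combines separate solutions of the two conditions into a common one, in the spirit of the Mendelsohn–Dulmage theorem for matchings [16].

> **Algorithm 1.** Input: an instance and integers $a,b\ge1$.
>
> 1. By binary search in $[-mV,mV]$, find the largest integer $\theta$ for which some $z^+$ has $h_i^b(z^+)\ge\theta$ for all $i$.
> 2. Find $z^-$ with $\ell_i^a(z^-)\le\theta$ for all $i$. If there is none, report failure.
> 3. Subtract a common multiple of $m$ from the coordinates of $z^-$ so that $z^-\le z^+$.
> 4. Find the lexicographically smallest $z$ with $z^-\le z\le z^+$ and $h_i^b(z)\ge\theta$ for all $i$. Return $A(z)$.

**Theorem 3.4.** *Let $a,b\ge1$. Algorithm 1 runs in polynomial time with a mean-payoff oracle. Any allocation it returns is EQ$[a,b]$ and fPO, and it returns one whenever some $A(z)$ is EQ$[a,b]$.*

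*For a non-degenerate instance, the following are equivalent:*

1. *An EQ$[a,b]$+fPO allocation exists.*
2. $\displaystyle\min_{A\text{ fPO}}\max_i\ell_i^a(A_i)\le\max_{A\text{ fPO}}\min_ih_i^b(A_i)$.
3. *Algorithm 1 returns an allocation.*

*Proof.* The running time follows from Lemma 3.3. Step 4 is feasible because $z^+$ qualifies, and its output is fPO by Lemma 3.1. It remains to check that $\ell_i^a(z)\le\theta$ for each $i$.

- Suppose $z_i=z_i^-$. Then $z^-$ is reached from $z$ by lowering other agents, which improves $i$'s bundle. Hence $\ell_i^a(z)\le\ell_i^a(z^-)\le\theta$.
- Suppose $z_i>z_i^-$. Then $z-e_i$ lies in the box and satisfies the constraints of all other agents. By minimality, it violates the constraint of $i$. Lemma 3.2 gives $\ell_i^a(z)\le h_i^b(z-e_i)<\theta$.

If some $A(y)$ is EQ$[a,b]$, then $\max_i\ell_i^a(y)\le\min_ih_i^b(y)\le\theta$. Step 2 therefore succeeds.

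In a non-degenerate instance, the allocations $A(z)$ are exactly the fPO allocations. Statement 2 then says precisely that Step 2 succeeds, so it implies statement 3. We have shown that statement 3 implies statement 1. Statement 1 implies statement 2 by the definition of EQ$[a,b]$. ∎

Without non-degeneracy, the decision problem is strongly NP-hard for $a=b=1$, by a reduction of the kind used in [11, 15]. Let $r$ agents value the items of a 3-Partition instance at their sizes, which sum to $rT$. Add an agent who likes only two further goods, each worth $T$ and liked by nobody else. An EQ$[1,1]$+fPO allocation exists exactly when the first $r$ agents can each obtain $T$.

## 4 The Exact Guarantee for Every Sign Pattern

**Theorem 4.1.** *For any sign pattern and integers $a,b\ge0$, the following are equivalent:*

1. *The pattern guarantees EQ$[a,b]$+PO.*
2. *The pattern guarantees EQ$[a,b]$+fPO.*
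3. *Condition (1) holds, $a\ge1$ if there is a good, and $b\ge1$ if there is a common chore.*

*When these hold, an EQ$[a,b]$+fPO allocation can be computed in polynomial time with a mean-payoff oracle.*

*Proof.* Statement 2 implies statement 1.

**Statement 1 implies statement 3.** Put $M=2m+1$. In each instance below, every nonzero value that we do not specify is $1$ or $-1$, according to the pattern.

- Suppose $|E(S)|>a|S|$ for a proper subset $S$. Let each good in $E(S)$ be worth $M$ to those who like it. A PO allocation gives at least $a+1$ of these goods to some $i\in S$. Then $\ell_i^a(A_i)\ge M-m>m$, while $h_k^b(A_k)\le m$ for every $k\notin S$.
- Suppose $a=0$ and there is a good. Let it be worth $M$ to those who like it. Its holder in a PO allocation has utility above $m$, while every other agent has $h_k^b(A_k)\le m$.
- Suppose $b=0$ and there is a common chore. Let everyone value it at $-M$. Its holder has utility below $-m$, while every other agent has $\ell_k^a(A_k)\ge-m$.

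In each case, no PO allocation is EQ$[a,b]$.

**Statement 3 implies statement 2.** If $a=0$ there are no goods, and if $b=0$ there are no common chores. Replacing such a zero by $1$ does not change which PO allocations are EQ$[a,b]$. We may thus assume $a,b\ge1$. By Theorem 3.4, it suffices to show that some $A(z)$ is EQ$[a,1]$. This will also prove the computational claim.

Let $\theta=\max_z\min_ih_i(z)$. Start at a maximizer with as few agents satisfying $h_i(z)=\theta$ as possible. Run the following *descent*: while some agent has $\ell_i^a(z)>\theta$, lower that agent.

By Lemma 3.2, a lowered agent has $h_i>\theta$ afterwards, and all other bundles improve. Hence every agent has $h_i\ge\theta$ throughout, and the set of agents with $h_i=\theta$ can only shrink. By the choice of the starting point, it never shrinks. Fix an agent $r$ in this set. Since $\ell_r^a\le h_r=\theta$ at all times, $r$ is never lowered.

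If the descent stops, then $\ell_i^a(z)\le\theta\le h_i(z)$ for all $i$, and we are done. Suppose it continues forever. Let $S$ be the set of agents lowered infinitely often. This set is nonempty and does not contain $r$.

Consider a time so late that:

- only agents in $S$ are still being lowered;
- each agent in $S$ has been lowered at least once; and
- on every item, all bids from $S$ are below all bids from outside $S$.

At this time $r$ holds no common chore, so $\theta=h_r\ge0$. Moreover, every good held by an agent in $S$ belongs to $E(S)$.

Because $\theta\ge0$, an agent with $\ell_i^a>\theta$ holds at least $a+1$ goods. Each agent in $S$ therefore held at least $a+1$ goods just before she was last lowered. She lost at most one then and has lost none since, so she holds at least $a$ goods now. The next agent to be lowered holds at least $a+1$. It follows that $|E(S)|\ge a|S|+1$, contradicting (1). ∎

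Thus, for a pattern with at least one good, the optimal number of deletions from the richer bundle is
$$\max\Big\{1,\ \max_{\emptyset\ne S\subsetneq N}\Big\lceil\frac{|E(S)|}{|S|}\Big\rceil\Big\}.$$

**Corollary 4.2.** *If each item is positive for everyone or nonpositive for everyone, then an EQ$[1,1]$+fPO allocation exists. It can be computed in polynomial time with a mean-payoff oracle. If only one of the two kinds of item occurs, the allocation is EQ1.*

*Proof.* Here $E(S)=\emptyset$ for every proper subset $S$. The last assertion was noted in Section 2. ∎

## 5 EQ1 and Pareto Optimality

We now ask when the two deletions of EQ$[1,1]$ can be replaced by one.

### 5.1 Existence

**Theorem 5.1.** *Consider a sign pattern with $q$ common chores.*

*(a) If $n=2$ or $q=0$, it guarantees EQ1+PO if and only if $|E(S)|\le|S|$ for every proper subset $S$.*

*(b) If $n\ge3$ and $q\ge3$, it guarantees EQ1+PO if and only if no good is liked by two agents and no agent likes two goods.*

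*(c) If $q\le2$ and every good is liked by everyone, it guarantees EQ1+PO.*

*In particular, a strictly objective pattern guarantees EQ1+PO if and only if $n=2$, or there are no goods, or $q\le2$.*

*Proof of (a).* Necessity, and sufficiency for $q=0$, follow from Theorem 4.1. For $n=2$, we combine an adjusted-winner sweep [2] with the crossing argument of [14].

Fix $z_2$, and increase $z_1$ in unit steps from a very small value to a very large one. Initially, agent 1 holds all common chores and at most one good. If she is weakly richer, then $\ell_1(A_1)\le0\le v_2(A_2)$ and the allocation is EQ1. The other end of the sweep is symmetric.

Otherwise, there are consecutive allocations in which agent 1 is first weakly poorer and then weakly richer, and which differ in one item. Let $x_1,x_2$ be the utilities without this item.

If the item is a good, its holder is weakly richer in both allocations. Give it to an agent with the smaller $x_i$. If it is a chore, its holder is weakly poorer in both allocations. Give it to an agent with the larger $x_i$. In either case, deleting the item eliminates the inequality. Both allocations are fPO by Lemma 3.1. ∎

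*Proof of (b).* **Necessity.** Suppose agents 1 and 2 like a good $g$. Choose three common chores $c,d_1,d_2$, and call these four items the *core*. Agent 1 values the three chores at $-11,-1,-1$, and everyone else values them at $-3,-5,-5$. Everyone who likes $g$ values it at $4$.

Choose all remaining values, with their prescribed signs, to have total magnitude at most $1/4$ for each agent. They affect $v_i,\ell_i,h_i$ by at most $1/4$. It therefore suffices to find in any PO allocation agents $i,k$ whose core bundles satisfy
$$v_i\le\ell_k-1\qquad\text{and}\qquad h_i\le v_k-1.\tag{4}$$

*Case 1: agent 1 holds $g$.* She does not hold $c$, since passing $\{g,c\}$ to agent 2 would benefit both. Thus $v_1\ge2$ and $\ell_1\ge-2$. The holder $i$ of $c$ has $v_i\le-3$ and $h_i\le0$. This gives (4) with $k=1$.

*Case 2: an agent $j\ne1$ holds $g$.* She likes $g$. She holds neither $d_1$ nor $d_2$, since passing that chore and $g$ to agent 1 would benefit both. Thus $v_j\ge1$ and $\ell_j\ge-3$.

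If an agent $i\ne1$ holds $d_1$ or $d_2$, then $v_i\le-5$ and $h_i\le0$, which gives (4) with $k=j$. Otherwise agent 1 holds both, so $v_1\le-2$ and $h_1\le-1$. Take $i=1$. If $j$ does not hold $c$, then $\ell_j=0$, and we take $k=j$. If $j$ holds $c$, a third agent has no core item, and we take her as $k$.

Finally, suppose no good is liked by two agents but some agent $i$ likes two goods. Then $|E(\{i\})|\ge2$, and Theorem 4.1 applies.

**Sufficiency.** In all PO allocations, each good has the same holder, and each agent holds at most one good. Thus $\ell_k\le0$ for all $k$. If some PO allocation gives everyone nonnegative utility, it is EQ1.

Otherwise, define $\eta_i=h_i$ on bundles of negative value and $\eta_i=+\infty$ on all other bundles. Improvements cannot decrease $\eta_i$, and $\theta=\max_z\min_i\eta_i(z)$ is finite. Run the descent of Theorem 4.1 with $\eta$ in place of $h$, now lowering any agent whose utility exceeds $\theta$.

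A lowered agent keeps her good and gains at most one chore, so she has $\eta_i>\theta$ afterwards. As before, all agents keep $\eta_i\ge\theta$, and some agent $r$ keeps $\eta_r=\theta$ and is never lowered. Agent $r$ always has negative utility, so she always holds a chore. An agent lowered infinitely often would eventually underbid her on every chore. The descent therefore stops.

At that point every utility is at most $\theta$. An agent $i$ of negative utility has $h_i\ge\theta\ge v_k$ for all $k$. Any other agent $i$ has $v_i\ge0\ge\ell_k$ for all $k$. The allocation is EQ1 and fPO. ∎

*Proof of (c).* As in [11], start with a leximin allocation, which maximizes the sorted utility vector lexicographically and is PO. Let $\theta$ be its minimum utility. An agent with $\ell_k>\theta$ holds no good, since moving that good to a poorest agent would be a leximin improvement.

Suppose EQ1 fails, so that $v_i<\ell_k$ and $h_i<v_k$ for some $i,k$. Then $k$ holds no good, and $h_i<v_k\le0$. Hence $q=2$ and $i$ holds both chores. Every other agent has $\ell\ge0>\theta$, so $i$ also holds the set $G$ of all goods.

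Fix $j\ne i$. Name the chores so that $v_i(c)\ge v_i(c')$ and, if these are equal, so that $v_j(c')\ge v_j(c)$. We have $v_i(G\cup\{c\})=h_i<0$. Therefore $i$ strictly prefers either chore alone to her present bundle.

If another agent valued $G$ plus one chore nonnegatively, we could give her that bundle and raise the minimum utility. It follows that every agent values every bundle containing a chore negatively.

Now give $G\cup\{c\}$ to $i$ and $c'$ to $j$. All utilities are at most $0$ and every agent has $h\ge0$, so this allocation is EQ1.

A Pareto improvement cannot give a chore to a third agent. It cannot give both chores to $j$, because $v_j(G\cup\{c,c'\})<v_j(c')$. Thus $i$ keeps a chore. To avoid a loss, she must hold all of $G$ and exactly one chore, of value $v_i(c)$. By our naming of the chores, nobody then gains. Hence the allocation is PO. ∎

### 5.2 Complexity with a Single Good

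In Example 1.1, the good prevents every agent from receiving a very costly chore. We use this effect to impose arbitrary restrictions on who may take which chore.

**Theorem 5.2.** *Deciding whether an EQ1+PO allocation exists is $\Sigma_2^p$-complete. This holds even for strictly objective, type-normalized instances with polynomially bounded integer values and exactly one good, which all agents value equally.*

*Proof.* The problem asks whether there is an EQ1 allocation that no allocation dominates, so it lies in $\Sigma_2^p$.

For hardness, take a CNF formula $\varphi(x,y)$ with $p$ variables in total and $s\ge1$ clauses. It is $\Sigma_2^p$-complete to decide whether some assignment to $x$ makes $\varphi(x,\cdot)$ unsatisfiable [21].

**An assignment problem with quotas.** Create the following chores:

- one chore $t$;
- a chore $k_C$ for each clause $C$;
- a chore $e_u$ for each variable $u$;
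- a chore $f_u$ for each $x$-variable $u$;
- a chore $d_\lambda$ for each literal $\lambda$ of a $y$-variable.

Table 2 lists the agents and the chores they are permitted to take. An agent *meets her quota* if her total cost is at least the quota.

| Agent | Permitted chores (cost) | Quota |
|---|---|---|
| Trigger | $t$ ($p+1$); each $e_u$ ($1$) | $p+1$ |
| Collector | $t$ ($s$); each $k_C$ ($1$) | $s$ |
| Literal $\lambda$ of an $x$-variable $u$ | $e_u$ ($2s$); $f_u$ ($1$); each $k_C$ with $\lambda\in C$ ($2$) | $1$ |
| Literal $\lambda$ of a $y$-variable | $d_\lambda$ ($2s$); each $k_C$ with $\lambda\in C$ ($2$) | $2s$ |
| Selector of a $y$-variable $u$ | $e_u$, $d_u$, $d_{\neg u}$ ($1$ each) | $1$ |

*Table 2: The assignment problem in the proof of Theorem 5.2.*

Consider a permitted assignment that meets all quotas. The trigger must hold $t$, so the collector holds every $k_C$. Each $y$-literal $\lambda$ then holds $d_\lambda$, so each selector holds its $e_u$. The two literals of an $x$-variable $u$ hold $e_u$ and $f_u$, one each. Declare the literal holding $e_u$ true. This identifies such assignments with truth assignments to $x$, and we denote them by $B^x$.

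*Claim. Some permitted assignment Pareto dominates $B^x$ if and only if $\varphi(x,\cdot)$ is satisfiable.*

Given a satisfying $y$, move $t$ to the collector and every $e_u$ to the trigger. Move $d_\lambda$ to its selector for each true $y$-literal $\lambda$. Give each $k_C$ to a true literal in $C$. Each true literal sheds cost $2s$ and receives at most $2s$. The trigger gains $1$, and nobody loses.

Conversely, consider a dominating assignment. Suppose the trigger keeps $t$. She can take no $e_u$, and a false $x$-literal cannot afford one, so every $e_u$ stays. This forces every $f_u$ and every $d_\lambda$ to stay, and then every $k_C$. Nothing has changed, a contradiction.

Hence the collector takes $t$, and each $k_C$ goes to a literal in $C$. A false $x$-literal cannot afford $k_C$. A $y$-literal $\lambda$ can afford it only by passing $d_\lambda$ to its selector, who can accept only one such chore. The literals receiving clause chores therefore extend $x$ consistently and satisfy $\varphi$. This proves the claim.

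**The allocation instance.** Let $Q$ be the sum of the costs of all permitted agent–chore pairs in Table 2. A *private* chore is permitted to only one agent. Extend the construction as follows.

- Each agent of Table 2 gets a private chore whose cost is $2Q$ minus her quota.
- A new agent, the *anchor*, gets two private chores of cost $2Q$ each.
- A new agent, the *host*, gets one private chore of cost $5Q$.
- Every agent–chore pair not yet permitted is *forbidden* and has cost $7Q$.
- One good $g$ is worth $6Q$ to everyone.

The value of a chore is the negative of its cost. Each agent has a forbidden chore, so we can raise one forbidden cost per agent to equalize the total costs. The instance then has all the properties in the theorem.

Call the total cost of an agent's chores her *burden*. If no forbidden pair is used, the host has burden $5Q$, the anchor has burden $4Q$, and every other agent has burden at most $3Q$.

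**Forward direction.** Suppose $\varphi(x,\cdot)$ is unsatisfiable. Extend $B^x$ by giving the private chores to their owners and $g$ to the host.

The host is richest, and deleting $g$ makes her poorest. Every other agent has utility at most $-2Q$, and reaches at least $-2Q$ by deleting a private chore. The allocation is therefore EQ1.

A Pareto improvement must leave $g$ with the host, whose utility is positive. It then cannot use a forbidden pair, so all private chores stay in place. It would thus yield a permitted assignment dominating $B^x$, contrary to the claim.

**Reverse direction.** Take an EQ1+PO allocation, and let $i$ hold $g$. If $i$ held a forbidden chore, passing it together with $g$ to a permitted agent would benefit both. So the burden of $i$ is at most $5Q$, and her utility is positive.

Every other agent $j$ has $h_j\le0<v_i$. EQ1 therefore requires $v_j\ge\ell_i$, which says that nobody has a greater burden than $i$. Hence no forbidden pair is used, and $i$ is the host.

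The anchor is strictly poorer than each agent of Table 2, and none of them holds a good. EQ1 forces each of their utilities to be at most the anchor's value of $h$, which is $-2Q$. All quotas are thus met, and the allocation extends some $B^x$. By PO and the claim, $\varphi(x,\cdot)$ is unsatisfiable. ∎

## 6 Conclusion

For additive mixtures, the signs of the values determine exactly how many deletions from each bundle are needed in the worst case to reconcile equitability with Pareto optimality. For strictly objective instances, one deletion from each bundle suffices. A single deletion in total does not, and recognizing the instances where it does is $\Sigma_2^p$-complete.

Our classification is complete for EQ$[a,b]$. For EQ1, it leaves open the patterns with at least three agents, one or two common chores, and a good that some agent does not like. Also, the proof of Theorem 5.1(c) uses a leximin allocation, and we do not know the complexity of finding an EQ1+PO allocation with one or two chores.

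## Technical Appendix

### A Proof of Lemma 3.3

We express each condition as a system of min–max inequalities. The connection between such systems and mean-payoff games is standard [1, 9, 17], and we recall it in the last step.

**Monotone circuits.** Fix agent $i$. Each good that she likes has an indicator, equal to $1$ if she holds it. Each common chore has an indicator, equal to $1$ if she does not hold it.

Each expression in parentheses in (2) is an affine function of these indicators with nonnegative integer coefficients. Thus $h_i^b\ge\theta$ is an AND, and $\ell_i^a>\theta$ is an OR, of at most $m+1$ weighted threshold conditions.

Weighted threshold conditions have monotone circuits of polynomial size [6]. Here is an explicit construction. For indicators $y_o$ and weights $c_o$, let $Y_j=\sum_o\lfloor c_o/2^j\rfloor y_o$. Then $Y_j=2Y_{j+1}+D_j$, where $D_j$ counts the indicators equal to $1$ whose weight has bit $j$ set. Hence
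$$[Y_j\ge T]=\bigvee_{d=0}^m\Big([D_j\ge d]\wedge\big[Y_{j+1}\ge\lceil(T-d)/2\rceil\big]\Big).$$
By induction, the thresholds needed at each level lie in an interval of length at most $m+1$. The conditions $D_j\ge d$ have monotone circuits by the usual counting recurrence. Finally, $Y_j=0$ once $j$ exceeds the bit length of the weights.

It remains to find $z$ for which given monotone circuits $\Phi_1,\dots,\Phi_n$ are all true, or all false.

**Min–max inequalities.** Use the $p_{io}$ as integer variables, subject to
$$p_{i0}\le p_{i1}\le\dots\le p_{i,m-1}\le p_{i0}+1.\tag{5}$$
The solutions of (5) correspond bijectively to vectors $z$, through $z_i=\sum_op_{io}$.

Agent $i$'s indicator for $o$ equals $1$ exactly when $p_{io}\ge\tau_{io}$, where
$$\tau_{io}=\begin{cases}\displaystyle\max_{k\ne i,\ k\text{ likes }o}\big(p_{ko}+\alpha_{ko}-\alpha_{io}+[k<i]\big)&\text{if $o$ is a good},\\[2mm]\displaystyle\min_{k\ne i}\big(p_{ko}+\alpha_{ko}-\alpha_{io}+[k>i]\big)&\text{if $o$ is a common chore}.\end{cases}$$
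An empty maximum is $-\infty$. Equivalently, the indicator equals $1$ exactly when $z_i\ge m\tau_{io}-o$.

Obtain $\widehat\Phi_i$ from $\Phi_i$ by replacing AND with max, OR with min, true with $-\infty$, and false with $+\infty$. Then $\Phi_i$ is true exactly when
$$z_i\ge T_i:=\widehat\Phi_i\big((m\tau_{io}-o)_o\big).$$
Propagate the infinite constants through the circuit. If $T_i$ is infinite, the condition on $i$ is vacuous or unsatisfiable. Otherwise no infinite constant remains.

Nondecreasing maps commute with min and max. For every integer $j$, therefore,
$$F_{ij}:=\Big\lfloor\frac{T_i+j}{m}\Big\rfloor=\widehat\Phi_i\Big(\big(\tau_{io}+\lfloor(j-o)/m\rfloor\big)_o\Big).$$
The right side is a circuit in the variables $p$ that uses only min, max and addition of constants. Since $\sum_{j=0}^{m-1}\lfloor(T+j)/m\rfloor=T$ for every integer $T$, we obtain:

- $\Phi_i$ is true if and only if $p_{ij}\ge F_{ij}$ for $0\le j<m$;
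- $\Phi_i$ is false if and only if $p_{ij}\le F_{i,j-1}$ for $0\le j<m$.

Negating all variables turns a system of the second kind into one of the first kind. The constraints (5) can be written in either form. Bounds on $z$ become bounds on the $p_{ij}$, which we write as difference constraints against one reference variable. Every constraint is invariant under a common shift, so the reference variable may be set to zero.

**The game.** Introduce a variable for each gate, and combine constraints on the same variable using max. The system becomes a directed graph with one inequality per vertex $u$, of the form
$$x_u\ge\min_{(u,u')}(x_{u'}+w_{uu'})\qquad\text{or}\qquad x_u\ge\max_{(u,u')}(x_{u'}+w_{uu'}).$$
Give unconstrained vertices a loop of weight zero.

The system is solvable exactly when one can keep a single outgoing arc at each min vertex so that no positive cycle remains. By positional determinacy [10], this means that Min can keep the long-run average at most zero from every vertex. One oracle call therefore decides feasibility.

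After the arcs are chosen, the system consists of difference constraints. A feasible system thus has an integer solution in a computable box of polynomial bit length. Binary search on $z_1,\dots,z_n$ in turn finds the lexicographically smallest solution in this box, or in any given box. ∎
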